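# Memorization Times of Binary-Reduced Losses for Noisy-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Reduction builds a multiclass loss by comparing the observed label with every other class. It was introduced so that irrelevant classes would act as gatekeepers against overfitting. We ask whether they do, for gradient flow on an overparameterized linear model with effective class size $N$. For every regular symmetric base function, the first wrong label and the last one are both memorized at times $T$ satisfying $\log(NT)\asymp N\delta^2+\log N$. Here $\delta$ is the smallest gap between *any two* label frequencies within the class. Two wrong labels with nearly equal frequencies therefore cause all labels to be memorized in polynomial time, however strongly the clean label dominates. Symmetric noise with three or more classes produces exactly this situation. We also prove that tilting the base function restores an exponential delay. For the two base families proposed with Binary Reduction, the results give a complete dichotomy under random symmetric noise.

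## 1 Introduction

Robust losses are usually certified through the minimizers of their expected risk [2], [3]. An overparameterized model can nevertheless fit every label in a finite sample. What a robust loss can offer such a model is a long period in which it predicts the true classes and ignores the wrong labels.

Hu and Ma [1] construct robust losses from univariate base functions in two ways. Target Separation treats each class probability separately, while Binary Reduction uses the conditional probabilities $u_j/(u_j+u_i)$. Their motivation for the second construction is dynamical: classes that are neither the true class nor the observed label should guard against late overfitting. Their theorems concern risk minimizers and leave this mechanism untested.

We find that the irrelevant classes can work in either direction. Suppose that a class contains examples mislabeled as 2 and examples mislabeled as 3. Binary Reduction asks the first group to prefer 2 to 3, and the second to prefer 3 to 2. If the groups have nearly equal sizes, the shared feature cannot settle this conflict, so the model uses features specific to each example. We prove that this local memorization spreads to every comparison, including those with the true class.

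The paper makes three contributions.

- **A law for the memorization time.** For symmetric binary-reduced losses, we give matching upper and lower bounds on its logarithm. The main step is an all-or-nothing property of long training plateaus.
- **A remedy.** Suitably tilted base functions make the irrelevant classes separate from one another. Memorization under random symmetric noise then takes exponential time.
- **An analysis of the combined loss.** With exactly uniform wrong-label counts, any positive weight on Binary Reduction changes the memorization time of a symmetric target-separated loss from exponential to bounded.

After reviewing related work and defining the model, we state the results for each construction and apply them to the base functions of [1]. All proofs are in the Appendix.

## 2 Related Work

Symmetric losses [2] and asymmetric losses [3] are the basis of the framework in [1]. Losses formed from pairwise logit differences have a longer history in multiclass classification [4]. These works study risk minimization.

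Several studies examine robust losses during training. Patel and Sastry [5] report that symmetric losses resist memorization, and explain this through the expected risk. Olmin and Lindsten [6] and Ou and Zhang [7] show experimentally that robust losses can still overfit.

The closest theoretical result is that of Liu et al. [8], who prove early learning followed by eventual memorization for binary cross-entropy in a linear model. Li et al. [9] prove robustness of early stopping for the square loss. We treat bounded, nonconvex multiclass losses and bound the memorization time from both sides. To our knowledge, its dependence on the gaps between *wrong* labels has not been observed before.

Our data model idealizes the high-dimensional mixtures of [10], [11]. Tracking the parameter norm through the margins is a standard device in the study of implicit bias [12], [13]. The threshold equation in Lemma B.1 is the one for projection onto a simplex [14], and the nearest-neighbor equations in Appendix D resemble the Toda lattice [15]. The proofs use no theorem from these papers.

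## 3 Preliminaries

### 3.1 Problem Definition

There are $K\ge2$ classes. A training example of true class $y$ has input
$$\mathbf x=\sqrt\rho\,\boldsymbol\nu_y+\boldsymbol\xi .$$
The class vectors $\boldsymbol\nu_y$ and the vectors $\boldsymbol\xi$, one for each example, are all orthonormal. The logits are $z=W\mathbf x$, and $u=\operatorname{softmax}(z)$. We run gradient flow on the sum of the training losses, starting from $W=0$.

Different true classes evolve independently, so we fix true class 1. It contains $n$ examples, of which a fraction $w_j$ carry label $j$. Put
$$N=\rho n,\qquad \delta=\min_{i\ne j}|w_i-w_j| .$$
We assume that all labels occur and that the clean label dominates. That is, for a fixed $\omega>0$,
$$w_j\ge\omega\quad\text{for all }j,\qquad w_1-w_j\ge\omega\quad\text{for }j\ne1 .$$
Positive constants $c,C$ depend only on $K$, $\omega$ and the loss, and may change between lines. Throughout, $N$ exceeds a sufficiently large constant of this kind.

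Examples with the same label $j$ have the same logits $z^j=\theta+v^j$. Here $\theta=\sqrt\rho\,W\boldsymbol\nu_1$ is shared by the class, and $v^j=W\boldsymbol\xi$ is private. Writing $G^j=-\nabla_z\mathcal L(z^j,j)$, we have
$$\dot v^j=G^j,\qquad \theta=N\sum_jw_jv^j .$$
The coordinates of each of these vectors sum to zero.

### 3.2 Losses from Base Functions

All base functions $g,h$ are *regular*: they belong to $C^2[0,1]$ and have strictly negative derivative on $[0,1]$. For $a\ge0$, the constructions of [1] are
$$\mathcal L_{BR}(z,j)=\frac1{K-1}\sum_{i\ne j}g\Big(\frac{u_j}{u_j+u_i}\Big),\qquad 
\mathcal L_{TS}(z,j)=h(u_j)-a\sum_{i\ne j}h(u_i).$$

**Definition 3.1 (Symmetric and Tilted Base Functions).** The function $g$ is *symmetric* if $g'(p)=g'(1-p)$ for all $p$. It is *tilted* if $g''(1/2)<0$ and $|g'(p)|>|g'(1-p)|$ for $1/2<p\le1$.

Let $\sigma$ be the logistic function, and put $\psi=(g\circ\sigma)/(K-1)$ and $\kappa=-\psi'$. Then $\mathcal L_{BR}(z,j)=\sum_{i\ne j}\psi(z_j-z_i)$. Regularity gives
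$$ce^{-|s|}\le\kappa(s)\le Ce^{-|s|},\qquad|\kappa'|\le C\kappa,\qquad 
\kappa(\pm s)=\kappa_\pm e^{-s}\big(1+O(e^{-s})\big)\quad(s\ge0), \tag{1}$$
where $\kappa_+=|g'(1)|/(K-1)$ and $\kappa_-=|g'(0)|/(K-1)$. If $g$ is symmetric, then $\kappa$ is even.

### 3.3 Memorization Times

**Definition 3.2 (Memorization Times).** The time $T_{\rm first}$ is the infimum of the times $t>0$ at which some example does not have its true class as its unique largest logit. The time $T_{\rm all}$ is the infimum of the times at which every example has its observed label as its unique largest logit.

Since wrong labels occur, $T_{\rm first}\le T_{\rm all}$.

## 4 Methodology

### 4.1 Method Overview

For Binary Reduction, define the margins and accumulated gradients
$$m_{ji}=z^j_j-z^j_i,\qquad b_{ji}(t)=\int_0^t\kappa(m_{ji})\,ds\qquad(i\ne j).$$
Put $b_{jj}=0$, $V_j=\sum_ib_{ji}$ and $V=\sum_jV_j$. Then $v^j=\sum_ib_{ji}(\mathbf e_j-\mathbf e_i)$. With $r_j=\theta_j+V_j$,
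$$m_{ji}=r_j-\theta_i+b_{ji},\qquad \theta_j/N=w_jV_j-\sum_iw_ib_{ij}. \tag{2}$$
For a set $U$ of classes, write $\theta(U)=\sum_{i\in U}\theta_i$. Differentiating gives
$$\dot\theta(U)=N\sum_{i\in U,\ j\notin U}f_{ij},\qquad f_{ij}=w_i\kappa(m_{ij})-w_j\kappa(m_{ji}). \tag{3}$$

These equations explain the mechanism. Suppose that $\theta_i$ is well above $\theta_j$. Examples labeled $i$ push the two shared logits apart, while examples labeled $j$ pull them together. Private learning weakens the push and strengthens the pull. For symmetric $g$, private learning of order $w_i-w_j$ is enough to reverse the net force. The main difficulty is to show that one such reversal leads to complete memorization.

### 4.2 Binary Reduction

In this subsection the loss is $\mathcal L_{BR}$. We begin with the size of the logits.

**Lemma 4.1.** For all $t\ge0$, $V(t)\le C\log(3+t)$ and $|\theta(t)|\le C\log(3+Nt)$.

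Next we isolate long intervals on which no margin changes sign.

**Definition 4.1 (Plateau).** Let $A\ge4$. An *$A$-plateau* is an interval $[t_0,t_1]$ with $t_0\ge N^A$ and $t_1=t_0^A$, at every time $t$ of which
$$\min_{i\ne j}|m_{ji}(t)|\ge L(t):=\log(t/N^2),\qquad 
\int_t^{2t}\big(\dot V^2+|\dot\theta|^2/N\big)\,ds\le C_0/t .$$
The constant $C_0$ is fixed in the proof of the next lemma.

**Lemma 4.2.** For every $A\ge4$ and $H\ge\log N$, there is an $A$-plateau with $H\le\log t_0\le C_AH$.

The following lemma restricts what the model can have learned on such an interval.

**Lemma 4.3 (All or Nothing).** There is a constant $A_0$ such that, on every $A$-plateau with $A\ge A_0$, one of the following holds.

1. All margins are positive, so every observed label is fitted.
2. The classes are totally ordered, and $m_{ij}>0>m_{ji}$ whenever $i$ is above $j$.

In the second case, no pair of labels has been memorized against each other. Lemma 4.3 therefore excludes long periods of partial memorization. It remains to determine how long a total order can survive.

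**Theorem 4.1.** For $\mathcal L_{BR}$, the following statements hold.

1. For every regular $g$, $\log T_{\rm all}\le CN$.
2. If $|g'(1)|\le|g'(0)|$, then $\log T_{\rm all}\le C(N\delta^2+\log N)$.
3. If $g$ is symmetric, then
$$c\,(N\delta^2+\log N)\le\log(NT_{\rm first})\le\log(NT_{\rm all})\le C\,(N\delta^2+\log N).$$

Theorem 4.1 shows that the closest pair of label frequencies controls the whole class. For symmetric $g$, the frequencies $(0.98,0.01,0.01)$ lead to complete memorization in polynomial time. The much noisier frequencies $(0.6,0.3,0.1)$ give an exponential delay.

To obtain gatekeepers, the loss must separate nearly tied classes through the shared feature. Tilting achieves this.

**Theorem 4.2.** If $g$ is tilted and $\delta\ge N^{-2/3}$, then
$$e^{cN}\le T_{\rm first}\le T_{\rm all}\le e^{CN}.$$

The threshold $N^{-2/3}$ is below the usual sampling fluctuations of the frequencies. By Theorem 4.1(1), no regular base function gives a longer delay, apart from the constant in the exponent.

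### 4.3 Target Separation

We now consider the combined loss $\lambda\mathcal L_{TS}+\mu\mathcal L_{BR}$ of [1], with $\lambda,\mu\ge0$.

**Theorem 4.3.** Let $K\ge3$.

1. Suppose that $w_2=\dots=w_K$, $\mu=0$, $\lambda>0$ and $a=1/(K-1)$. Then $T_{\rm first}\ge e^{cN}$.
2. Suppose that $w_2=\dots=w_K$ and $\mu>0$. For any $\lambda$, $a$ and regular $g,h$, every mislabeled example is assigned its wrong label at all times $t\ge C$.
3. Suppose that $\mu>0$, $a=0$ and $|g'(1)|\le|g'(0)|$. For arbitrary frequencies,
$$\log T_{\rm first}\le C(N\delta_*^2+\log N),\qquad \delta_*=\min_{2\le i<j}|w_i-w_j| .$$

The first statement is a baseline. The second shows that any fixed positive weight on Binary Reduction removes the delay when the wrong labels are exactly tied. In particular, Theorem 4.2 needs some lower bound on $\delta$. The third statement allows approximate ties and includes Binary Reduction added to the mean absolute error.

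### 4.4 Instantiation of Robust Functions

The base derivatives proposed in [1] are
$$f_1(p)=\alpha_1e^{\beta_1(p-\gamma_1)^2},\qquad f_2(p)=\alpha_2(p-\gamma_2)^2+\beta_2,$$
with parameters that make them negative on $[0,1]$. Put $\Delta=\beta_1(1-2\gamma_1)$ when $g'=f_1$, and $\Delta=-\alpha_2(1-2\gamma_2)$ when $g'=f_2$.

**Corollary 4.1.** Fix $K\ge3$, $\rho>0$ and $0<\eta<(K-1)/K$. Give each class $n$ examples, and corrupt their labels independently by symmetric noise of rate $\eta$. Train with $\mathcal L_{BR}$, using $g'=f_1$ or $g'=f_2$. With probability tending to one as $n\to\infty$:

1. If $\Delta\le0$, the entire noisy training set is fitted at some time $t\le n^C$.
2. If $\Delta>0$, every training example is assigned its true class throughout $0<t<e^{cn}$.

Here the constants may also depend on $\rho$ and $\eta$.

The sufficient condition for asymmetry in [1] requires $w_ig'(p)\le w_jg'(1-p)$ whenever $w_i\ge w_j$. Symmetric noise has equal wrong-label probabilities, so this condition forces $g$ to be symmetric. The binary-reduced losses that it certifies therefore fall on the polynomial side of Corollary 4.1. Those that achieve an exponential delay violate it.

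## 5 Conclusion

For symmetric binary-reduced losses, resistance to memorization is governed by the smallest gap between label frequencies. Nearly tied wrong labels start a process that ends with every label being fitted. Tilting the base function reverses this effect and produces the gatekeeping that Binary Reduction was designed to provide.

The results concern training predictions under unregularized gradient flow with orthogonal features. They do not bound test error, and the constants are not optimized in $K$. For combined losses with $a>0$, we have treated only exact ties. We report no experiments, and whether tilting helps deep networks remains to be tested.

## Appendix A: Growth and Plateaus

**Proof of Lemma 4.1.** Put $Q=|\theta|^2/N+\sum_jw_j|v^j|^2$ and $P=\sum_jw_jV_j$. Then
$$\dot Q/2=\sum_{j\ne i}w_jm_{ji}\kappa(m_{ji}).$$
By (1), $m\kappa(m)\le M\kappa(m)+Ce^{-M}$ for every real $m$ and $M\ge0$. Take $M=\log(3+t)$ and integrate by parts to obtain
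$$\frac{Q(t)}2\le P(t)\log(3+t)-\int_0^t\frac{P(s)}{3+s}\,ds+C\log(3+t). \tag{4}$$
Since $P^2\le Q$ and $\omega V\le P$, the bound on $V$ follows.

For the second bound, fix $t$ and put $M=\log(3+Nt)$. Consider
$$F=\max_{U\subseteq[K]}\big\{\theta(U)-M|U|(K-|U|)\big\}.$$
Let $U$ be a maximizer. Comparing it with $U\setminus\{i\}$ and $U\cup\{j\}$ gives $\theta_i-\theta_j\ge2M$ for $i\in U$, $j\notin U$. As $m_{ij}\ge\theta_i-\theta_j$, equation (3) gives $\dot F\le CNe^{-2M}$ almost everywhere. Since $F(0)=0$, we have $F(t)\le C$. Taking singletons gives $\theta_i\le CM$, and $\sum_i\theta_i=0$ finishes the proof. ∎

**Proof of Lemma 4.2.** The loss $E=\sum_{j\ne i}w_j\psi(m_{ji})$ satisfies
$$-\dot E=|\dot\theta|^2/N+\sum_jw_j|G^j|^2\ge|\dot\theta|^2/N+c\dot V^2,$$
because $G^j_j=\dot V_j$. Replacing each margin by $+\infty$ or $-\infty$ gives at most $2^{K^2}$ values of $E$, which we call levels. By (1), $E$ is within $C\dot V$ of a level.

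Since $E$ decreases, time splits into at most $2^{K^2}$ intervals, each with a fixed nearest level. On each interval, the signed difference $D$ between $E$ and that level satisfies $\dot D\le-cD^2$.

Suppose that one interval contains $[t/2,4t]$. Then $|D|\le C/t$ on $[t,2t]$: integrate the inequality for $1/D$ backward if $D>0$, and forward if $D<0$. Hence $E(t)-E(2t)\le C/t$. This gives the integral condition of Definition 4.1 and fixes $C_0$.

Moreover, $|\dot m_{ji}|\le CN\dot V$, so $|\ddot V|\le CN\dot V^2$. With $q=\dot V(t)$, we obtain $\dot V(t+s)\ge q/(1+CNqs)$. Therefore
$$\frac{q^2t}{1+CNqt}\le\int_t^{2t}\dot V^2\,ds\le\frac{C_0}t .$$
Thus $q\le CN/t$, and (1) gives $|m_{ji}(t)|\ge L(t)$.

Finally, take $\log t_0=(2A)^lAH$ for $0\le l<2^{K^2}$. The intervals $[t_0/2,4t_0^A]$ are disjoint, so one of them contains no splitting time. ∎

## Appendix B: The All-or-Nothing Property

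We first study the limiting configurations, then show that they describe long plateaus.

A *state* is a pair $(\theta,b)$ with $b\ge0$. Its quantities $V_j,r_j,m_{ji}$ are defined as in Section 4.1. Call it *admissible* if
$$|m_{ji}|\ge1\quad(i\ne j),\qquad w_jV_j=\sum_iw_ib_{ij}\quad\text{for all }j .$$
The second condition says that $w_jb_{ji}$ is a circulation on the directed edges $j\to i$. An edge is *negative* if $m_{ji}<0$, and *tight* if $|m_{ji}|=1$.

Write $j\prec i$ when $j\to i$ is negative. This relation is a *weak order* if the classes split into ordered blocks, with $j\prec i$ exactly when $i$ lies in a higher block than $j$.

**Lemma B.1.** In an admissible state:

1. If $j\prec i$ and $V_j>0$, there is no path of tight edges from $i$ to $j$.
2. If $b_{ji}>0$ always implies $m_{ji}=1$, then $\prec$ is a weak order.

*Proof.* We use the following gap property. Suppose that $0<V_p<1$. Since $|m_{pk}|\ge1$ and $b_{pk}<1$, every class $k$ is either *low*, with $\theta_k<r_p$, or *high*, with $\theta_k\ge r_p+1$. The class $p$ is low. An edge from a high class to a low class has margin greater than one, so it is not tight.

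(1) Suppose that such a path exists. Since $\theta_j<r_j\le\theta_i-1$, it contains an edge $p\to q$ with $\theta_q<r_j\le\theta_p$. This edge has margin $1$. Hence $V_p<1$ and
$$r_p\le\theta_q+1<r_j+1\le\theta_i .$$
If $V_p=0$, the circulation condition gives $b_{jp}=0$. Then $m_{jp}=r_j-r_p\in(-1,0]$, which is impossible. If $V_p>0$, then $i$ is high and $p$ is low. The tight path from $i$ to $p$ contradicts the gap property.

(2) We claim that $V_j<1$ for every $j$. Suppose that $V_j>0$, and let $\mathcal C$ be the set reachable from $j$ through edges with $b>0$. By the circulation condition, these edges make $\mathcal C$ strongly connected.

Choose $q\in\mathcal C$ with smallest $\theta_q$, and $p\in\mathcal C$ with $b_{pq}>0$. The equality $m_{pq}=1$ gives $0<V_p<1$ and $\theta_q>r_p-1$. Every member of $\mathcal C$ has a tight path to $p$, so it is low. Thus
$$r_p-1<\theta_k<r_p\qquad(k\in\mathcal C).$$

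No edge within $\mathcal C$ can then be negative. By the hypothesis, $b_{lk}=(\theta_k+1-r_l)_+$ for distinct $l,k\in\mathcal C$. Consequently $r_l$ is the unique solution of
$$r=\theta_l+\sum_{k\in\mathcal C\setminus\{l\}}(\theta_k+1-r)_+ .$$
At $r=r_p$, this equation reads $\sum_{k\in\mathcal C}(\theta_k+1-r_p)=1$, independently of $l$. It holds for $l=p$, so it holds for all $l$. Therefore $r_j=r_p$ and $V_j=r_p-\theta_j<1$, as claimed.

It follows that $j\prec i$ implies $\theta_i\ge r_j+1$, while $j\not\prec i$ implies $\theta_i\le r_j$. If $j\not\prec i$ and $i\not\prec k$, then
$$\theta_k\le r_i<\theta_i+1\le r_j+1,$$
so $j\not\prec k$. The relation is asymmetric and its negation is transitive. Hence it is a weak order. ∎

**Lemma B.2.** If $A$ and $N$ are sufficiently large, the signs of the margins on every $A$-plateau define a weak order.

*Proof.* Otherwise, take a sequence of plateaus with $A,N\to\infty$ and a fixed sign pattern that is not a weak order. We may assume that the frequency vectors converge.

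By Lemma 4.1, the states $(\theta(t),b(t))/\log t$ at plateau times are uniformly bounded. By (2) and Definition 4.1, every limit point is admissible and has the given sign pattern.

Put $S=\log t_1$. By Helly's selection theorem for monotone functions, we may assume that
$$b(e^{sS})/S\longrightarrow\bar b(s)\qquad(0<s\le1).$$
The limit is nondecreasing and satisfies $\bar b(s)\le Cs$.

*Step 1: $\bar b$ vanishes on negative edges.* Fix a negative edge $j\to i$ and $\varepsilon>0$. Lemma B.1(1) and compactness give $\varepsilon'>0$ with the following property, sufficiently far along the sequence. At any plateau time with $V_j\ge\varepsilon\log t$, no path from $i$ to $j$ consists of edges with $|m|\le(1+\varepsilon')\log t$.

At such a time, let $U$ be the set reachable from $i$ through those edges. Then $j\notin U$, and every edge leaving $U$ has $\kappa(m)\le Ct^{-1-\varepsilon'}$. Equation (3) gives
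$$\dot b_{ji}\le C|\dot\theta|/N+Ct^{-1-\varepsilon'} .$$
This holds in particular whenever $b_{ji}\ge\varepsilon S$.

Cauchy–Schwarz and the plateau condition give $\int_t^{2t}|\dot\theta|/N\,ds\le C/\sqrt N$. Summing over dyadic intervals,
$$b_{ji}(t_1)\le\varepsilon S+C\log t_0+CS/\sqrt N+C/\varepsilon' .$$
Divide by $S$ and pass to the limit. Since $\varepsilon$ is arbitrary, $\bar b_{ji}=0$.

*Step 2: some admissible state satisfies Lemma B.1(2).* Write $\bar V_j=\sum_i\bar b_{ji}$, and define
$$\bar P=\sum_jw_j\bar V_j,\qquad \bar Q=\sum_jw_j\Big(\bar V_j^2+\sum_i\bar b_{ji}^2\Big),\qquad I(s)=\int_0^s\bar P .$$
For each $s>0$, the time $e^{sS}$ eventually lies in the plateau. Hence there is a uniformly bounded admissible state with the given signs and with $b=\bar b(s)/s$. In this state the circulation condition cancels the terms involving $\theta$, giving
$$\zeta(s):=\sum_{j\ne i}w_jb_{ji}(m_{ji}-1)=\frac{\bar Q(s)-s\bar P(s)}{s^2}.$$
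Every summand is nonnegative by Step 1.

Apply (4) at $t=e^{sS}$, discard $|\theta|^2/N$, and divide by $S^2$. Bounded convergence gives $\bar Q/2\le s\bar P-I$. Therefore, almost everywhere,
$$\frac{\zeta(s)}s\le\frac{s\bar P-2I}{s^3}=\Big(\frac I{s^2}\Big)' .$$
Thus $\int_0^1\zeta(s)\,ds/s\le I(1)<\infty$, so $\zeta(s)\to0$ along some sequence.

A limit of the corresponding states is admissible, has the given signs, and satisfies $b_{ji}(m_{ji}-1)=0$ on every edge. Lemma B.1(2) now gives a contradiction. ∎

**Proof of Lemma 4.3.** Take the blocks from Lemma B.2, and suppose that there are at least two. Let $U$ consist of the blocks above any one cut. For $i\in U$ and $j\notin U$, we have $\theta_i\ge r_j+L$. Hence
$$\theta(U)=\frac1K\sum_{i\in U,\ j\notin U}(\theta_i-\theta_j)\ge L/K .$$
By Lemma 4.1, for sufficiently large $A$,
$$\theta(U)(t_1)-\theta(U)(t_0)\ge cA\log t_0 . \tag{5}$$

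Suppose that some block has more than one member, and choose the cut next to it. Put $\ell=\min_{i\in U}\theta_i$ and $R=\max_{j\notin U}r_j$, so that $\ell-R\ge L$.

If the block lies above the cut, take distinct members $i,i'$. Then
$$L\le m_{ii'}\le(r_i-\ell)+V_i\le2(r_i-\ell).$$
Thus $r_i-\ell\ge L/2$. The same bound is immediate for classes in higher blocks.

If the block lies below the cut, take distinct members $j,j'$. Equation (2) gives $\omega b_{j'j}\le V_j+|\theta_j|/N$. Also $V_j\le R-\theta_j$, and $|\theta_j|/N\le\omega L/2$ by Lemma 4.1. Hence
$$L\le m_{j'j}\le(1+1/\omega)(R-\theta_j)+L/2 .$$
Thus $R-\theta_j\ge\omega L/4$. This bound is immediate for classes in lower blocks.

In both cases, every $i\in U$ and $j\notin U$ satisfy
$$m_{ij}\ge(r_i-\ell)+(\ell-R)+(R-\theta_j)\ge(1+\omega/4)L .$$
By (3), the increase of $\theta(U)$ over the plateau is at most
$$CN\int_{N^A}^\infty(N^2/t)^{1+\omega/4}\,dt\le1$$
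for sufficiently large $A$. This contradicts (5). So there is either a single block, or every block is a singleton. ∎

## Appendix C: Proof of Theorem 4.1

**Upper bounds.** Consider a totally ordered plateau. Some consecutive classes $i$ above $j$ satisfy $w_i-w_j\le\delta$. Indeed, sum the signed consecutive differences between the two classes that attain $\delta$.

Let $U$ consist of $i$ and the classes above it. Every other pair across this cut has shared logits at least $2L$ apart.

Write $b=b_{ij}$ and $\chi=\kappa_+/\kappa_-$. Equation (2) gives $m_{ij}\ge|m_{ji}|+2b$. By (1),
$$e^{2b}\kappa(m_{ij})\le\chi\,\kappa(m_{ji})+Ce^{-2L}.$$
Equation (3) therefore yields
$$\dot\theta(U)\le N\big(w_i-w_je^{2b}/\chi\big)\dot b+CN^5/t^2 . \tag{6}$$

If $\chi\le1$, the bracket is at most $\delta-2\omega b$. Since $b$ is nonnegative and increasing, $\theta(U)$ increases by at most $N\delta^2/(4\omega)+1$ over the plateau. For arbitrary $\chi$, integrating the positive part of the bracket bounds the increase by $CN$.

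Apply Lemma 4.2 with $H=N\delta^2+\log N$ in the first case, and $H=N$ in the second. For a sufficiently large constant $A$, these bounds contradict (5). By Lemma 4.3, all margins on the plateau are positive. Hence $\log T_{\rm all}\le\log t_0\le CH$.

**Lower bound.** We first show that small private logits cannot cause an error.

**Lemma C.1.** For every regular $g$, there is $c_0>0$ such that $V(t)\le c_0$ implies $T_{\rm first}\ge t$.

*Proof.* Put $\phi_{il}(x)=w_i\kappa(x)-w_l\kappa(-x)$. Since $\kappa$ is Lipschitz,
$$\dot\theta_i/N=\sum_{l=1}^K\phi_{il}(\theta_i-\theta_l)+O(V). \tag{7}$$
Suppose that $z^j_1=z^j_i$ for some $i\ne1$. Then $|\theta_1-\theta_i|\le2V$, so
$$(\dot\theta_1-\dot\theta_i)/N=(w_1-w_i)\sum_l\kappa(\theta_1-\theta_l)+O(V)\ge\omega\kappa(0)-CV .$$
Also $|\dot v^j|\le C$. While $V\le c_0$, the difference $z^j_1-z^j_i$ thus has positive derivative whenever it vanishes. It starts at zero, so it is positive afterward. ∎

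Since $\dot V\le C$, we always have $T_{\rm first}\ge c$. This proves the lower bound when $\delta=0$.

For $\delta>0$, number the classes so that $w_1>\dots>w_K$. Put $Y=-\sum_ii\,\theta_i$. Then
$$\dot Y=N\sum_{i<j}(j-i)f_{ij}. \tag{8}$$

Let $g$ be symmetric. As $\kappa$ is even and $|m_{ij}+m_{ji}|\le2V$, the ratio $\kappa(m_{ij})/\kappa(m_{ji})$ is $1+O(V)$ for $V\le1$. Choose a small constant $c_1\le c_0$. While $V\le c_1\delta$,
$$f_{ij}\ge c\delta\big(\kappa(m_{ij})+\kappa(m_{ji})\big)\qquad(i<j).$$
Hence $\dot Y\ge cN\delta\dot V$. If $V$ first reaches $c_1\delta$ at time $t_*$, Lemma 4.1 gives
$$cN\delta^2\le Y(t_*)\le C\log(3+Nt_*).$$
By Lemma C.1, $T_{\rm first}\ge\max(c,t_*)$. This proves the stated lower bound. ∎

## Appendix D: Proof of Theorem 4.2

The upper bound is Theorem 4.1(1). For the lower bound, order the classes by decreasing frequency and put $x_k=\theta_k-\theta_{k+1}$. Primes on trajectories denote derivatives with respect to $\tau=Nt$.

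Tilting gives $\kappa'(0)>0$, $\kappa_+>\kappa_-$, and $\kappa(x)>\kappa(-x)$ for $x>0$.

*Step 1: the classes separate.* Fix any sufficiently large constant $M$, and put $\tau_1=(\log N)^2$. We show that all $x_k$ exceed $M$ at some time $\tau_0\le\tau_1$.

Up to time $\tau_1$, we have $V\le C\tau_1/N=o(\delta)$. By (7) and the mean value theorem,
$$x_k'\ge\delta\kappa(0)/2+x_k\sum_l\phi_{k+1,l}'(s_l), \tag{9}$$
where $s_l$ lies between $\theta_{k+1}-\theta_l$ and $\theta_k-\theta_l$. In particular, $x_k\ge0$ on this interval and $x_k\ge c\delta$ at $\tau=1$.

Choose constants $\varepsilon_0,c_2>0$ such that $\phi_{jl}'\ge c_2$ on $[-2\varepsilon_0,2\varepsilon_0]$. Everywhere, $|\phi_{jl}'(s)|\le Ce^{-|s|}$. Call a time *crowded* if some distance $|\theta_i-\theta_l|$ belongs to $[\varepsilon_0,M]$.

For $i<j$,
$$f_{ij}\ge\omega\big(\kappa(\theta_i-\theta_j)-\kappa(\theta_j-\theta_i)\big)-CV .$$
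Thus (8) gives $Y'\ge-CV$ at all times, and $Y'\ge c_M-CV$ at crowded times, with $c_M>0$. By Lemma 4.1, crowded times in $[0,\tau_1]$ have measure $O(\log\log N)$.

At an uncrowded time with $x_k<\varepsilon_0$, each term of the sum in (9) is at least $c_2$ or at least $-Ce^{-M}$. The term $l=k+1$ is of the first kind. Hence $(\log x_k)'\ge c_2/2$ at such times. At all times in $[1,\tau_1]$, $(\log x_k)'\ge-C$.

The function $\min(\log x_k,\log\varepsilon_0)$ starts above $-C\log N$ at $\tau=1$ and is bounded above. Therefore uncrowded times in $[1,\tau_1]$ with $x_k<\varepsilon_0$ have measure $O(\log N)$.

Since $\tau_1\gg\log N$, there is an uncrowded time $\tau_0$ at which every $x_k\ge\varepsilon_0$. At that time every $x_k>M$.

*Step 2: the separation persists.* Put
$$y_k=(w_k\kappa_+-w_{k+1}\kappa_-)e^{-x_k},\qquad y_0=y_K=0,\qquad y=\max_ky_k .$$
The coefficients are at least $\omega(\kappa_+-\kappa_-)>0$. For a small constant $\varepsilon\le c_0$, let $\Omega$ be the region
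$$y_k\le\varepsilon k(K-k)\qquad(1\le k<K).$$
Choose $M$ in Step 1 so large that the trajectory is in $\Omega$ at $\tau_0$.

In $\Omega$, as long as $V\le\varepsilon$, (1) gives
$$f_{k,k+1}=y_k+O(\varepsilon y),\qquad f_{ij}=O(\varepsilon y)\quad(j\ge i+2),\qquad NV'\le Cy .$$
Consequently
$$x_k'=2y_k-y_{k-1}-y_{k+1}+O(\varepsilon^2).$$
On the face $y_k=\varepsilon k(K-k)$, this is at least $2\varepsilon-O(\varepsilon^2)>0$. The trajectory therefore stays in $\Omega$ while $V\le\varepsilon$.

During that time, (8) gives $Y'\ge y/2\ge cNV'$. By Lemma 4.1,
$$V\le o(1)+C\log(3+\tau)/N .$$
Thus $V\le\varepsilon$ until $\tau=e^{cN}$. Lemma C.1 gives $T_{\rm first}\ge e^{cN}/N$, which proves the theorem after decreasing $c$. ∎

## Appendix E: Combined Losses and Instantiation

**Proof of Theorem 4.3.** On an example labeled $j$, put $d_j=|h'(u_j)|$ and $d_i=-a|h'(u_i)|$ for $i\ne j$. The target-separated contribution to $G^j_i$ is
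$$\lambda u_i\sum_lu_l(d_i-d_l). \tag{10}$$
In parts (1) and (2), uniqueness of the flow preserves the symmetry among classes $2,\dots,K$. We put $x=\theta_1-\theta_2=K\theta_1/(K-1)$.

(1) The loss sums to zero over labels. If the private logits are set to zero, the weighted gradient is therefore $w_1-w_2$ times the clean-label gradient. By (10), the first coordinate of the corresponding negative gradient is at least $ce^{-x}$ for $x\ge0$.

For $x\ge0$ and $|v^j|\le1$, the gradients and their derivatives in $z$ are $O(e^{-x})$. Hence, while all $|v^j|$ are below a small constant,
$$cNe^{-x}\le\dot x\le CNe^{-x},\qquad|\dot v^j|\le Ce^{-x}.$$
It follows that $|v^j|\le Cx/N$ and $x\le\log(1+CNt)$. These estimates persist until time $e^{cN}$. Throughout that period $2|v^j|<x$ for $t>0$, so every example is assigned its true class.

(2) Consider an example labeled 2, and omit its superscript. Put
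$$s=z_2-z_3,\qquad B=v_2-v_1,\qquad y=z_1-z_2=x-B .$$
When $s\ge0$, the contribution of (10) to $G_2-G_3$ is nonnegative. Hence $\dot s\ge\mu\kappa(s)$, and $s\ge\log(1+ct)$.

We also have $G_2>0$ and
$$G_1\le-\mu\kappa(-y)+Cu_1u_3\le(-c+Ce^{-s})e^{-|y|}.$$
After a constant time, therefore, $G_1\le-ce^{-|y|}$ and $\dot B>0$. In particular, $v_1\le C$ at all times. Since the coordinates of $v$ sum to zero,
$$B=\frac{(K-2)s-Kv_1}{K-1}\longrightarrow\infty,$$
uniformly in $N$.

On a clean example, the private logits favor class 1, so $G^1_1\le Ce^{-x}$. Recall that $\dot\theta_1=N(w_1G_1^1+(1-w_1)G_1)$. There is thus a constant $t_2$ such that, whenever $t\ge t_2$ and $y\ge0$, we have $\dot B>0$ and
$$\dot x\le N(C-ce^B)e^{-x}\le-Ne^{-x}.$$

Before $t_2$, the private logits are bounded and $\dot x\le CNe^{-x}$. Hence $e^{x(t_2)}\le CN$. The last display shows that $y$ becomes negative within a further constant time. It cannot return to zero, because $\dot y=\dot x-\dot B<0$ there. Together with $s>0$, this proves (2).

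(3) For $a=0$, equations (2) and (3) remain valid if $\kappa(m_{ji})$ is replaced, also in the definition of $b_{ji}$, by
$$k_{ji}=\mu\kappa(m_{ji})+\lambda|h'(u_j)|u_ju_i ,$$
with $u$ evaluated at $z^j$. This quantity lies between $ce^{-|m_{ji}|}$ and $Ce^{-|m_{ji}|}$, and its logarithm is Lipschitz in $z^j$.

Moreover, $u_j$ is within $\sum_{i\ne j}e^{-|m_{ji}|}$ of $1$ if all these margins are positive, and of $0$ otherwise. The loss is therefore still within $C\dot V$ of a level determined by the margin signs. These are the only properties of the loss used in Appendices A and B, so Lemmas 4.1–4.3 apply.

Take a plateau with $H=N\delta_*^2+\log N$ and a large constant $A$. If $T_{\rm first}>t_0$, it must be totally ordered with class 1 on top. There are then consecutive wrong labels $i$ above $j$ with $w_i-w_j\le\delta_*$.

On an example labeled $i$, we have $u_i\le e^{-L}$. Thus
$$k_{ij}=\mu\kappa(m_{ij})\big(1+O(e^{-L})\big),\qquad k_{ji}\ge\mu\kappa(m_{ji}).$$
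So (6) still holds. It bounds the increase of $\theta(U)$ by $CN\delta_*^2+1$, contradicting (5). ∎

**Proof of Corollary 4.1.** The identity
$$(p-\gamma)^2-(1-p-\gamma)^2=(2p-1)(1-2\gamma)$$
shows that, in either family, $|g'(p)|-|g'(1-p)|$ has the sign of $\Delta$ for $p>1/2$. So does $-g''(1/2)$. Thus $g$ is tilted when $\Delta>0$, and $|g'(1)|\le|g'(0)|$ otherwise.

By the law of large numbers, the frequency assumptions hold with probability tending to one for a fixed $\omega$. For two distinct wrong labels, $\sqrt n(w_i-w_j)$ has a nondegenerate centered normal limit. Consequently, with probability tending to one, every true class satisfies
$$N^{-2/3}\le\delta\le\sqrt{(\log N)/N}.$$

Theorem 4.2 gives the second statement. For the first, use $H=2\log N$ and $K2^{K^2}$ candidate intervals in the proof of Lemma 4.2. One interval avoids the splitting times of all $K$ true classes. The upper-bound argument of Appendix C shows that all labels are fitted simultaneously on that interval. ∎
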